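# Optimal Lifting of Continuous Variables for the Mixed 0-1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lifting of $n$ bounded continuous variables from their upper bounds into a valid and tight inequality for a 0-1 knapsack set. The algorithm of Richard, de Farias and Nemhauser computes the lifting that belongs to one prescribed order. We show how to find, among all sequential and simultaneous liftings, one that is most violated by a given point. If the lifting function is given by its $K$ jumps and $p=n+K+1$, this takes $O(\min\{np\log p,\ p+n^3\log^2p\})$ arithmetic operations. When the initial inequality is a facet of a full-dimensional 0-1 knapsack polytope, the output is a facet, and we characterize all lifted facets by an interlacing condition. In contrast, choosing the best lifting order is NP-hard, and the best order can be worse than the optimal lifting by an arbitrarily large factor, even for a cover inequality.

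## 1 Introduction

Cuts for 0-1 mixed integer programs are often built by fixing the continuous variables of a row, choosing an inequality for the remaining 0-1 knapsack set, and lifting. Richard, de Farias and Nemhauser [18,19,20] developed this approach for bounded continuous variables. Their main result [18, Theorems 5 and 6] lifts the variables from their upper bounds, one at a time and in a given order. It does not say which order to use, and it does not reach the facets that no order produces. In this paper we optimize over all liftings.

Much of the related work treats the continuous part of the row as one aggregated variable. This includes the inequalities of Marchand and Wolsey [16], Atamtürk [2], Atamtürk and Günlük [3], and Li, Wang, Chen and Dai [14], and the separation routine of Avella, Boccia and Vasilyev [5]. Aggregation gives inequalities with the *ratio property*: the nonzero coefficients of the continuous variables are proportional to those in the row. The residual capacity inequalities [15], which can be separated in linear time [4], also have this property. Fukasawa and Goycoolea [10] separate arbitrary mixed knapsack cuts, but do so by solving a sequence of mixed integer knapsack problems. We know of no earlier combinatorial algorithm that optimizes over all liftings of a general inequality.

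Let $N=\{1,\dots,n\}$, let $a\in\mathbb Z^m$, $b\in\mathbb Z^n$ and $d\in\mathbb Z$ be positive, and put

$$S=\{(x,y)\in\{0,1\}^m\times[0,1]^n\mid ax+by\le d\},\qquad PS=\operatorname{conv}(S).$$

Write $B=\sum_{j\in N}b_j$, $d^*=d-B$ and $S^*=\{x\in\{0,1\}^m\mid ax\le d^*\}$. We start from a *seed* inequality

$$\alpha x\le\delta. \tag{1}$$

The following assumptions are in force except in Sect. 5.

**Assumption 1.** $d^*\ge0$.

**Assumption 2.** $\alpha\in\mathbb Z^m$ and $\delta=\max\{\alpha x\mid x\in S^*\}$.

This is the setting of [18, Theorem 5], after the variables that stay fixed have been removed. A *lifting* is a vector $\beta$ such that

$$\alpha x\le\delta+\sum_{j\in N}\beta_j(1-y_j) \tag{2}$$

is valid for $PS$. Let $\mathcal L$ be the set of liftings. Finding the inequality (2) most violated by a point $(\bar x,\bar y)$ with $\bar y\in[0,1]^n$ is the case $c=\mathbf 1-\bar y$ of

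$$\min\{c\beta\mid\beta\in\mathcal L\},\qquad c\ge0. \tag{3}$$

The 0-1 variables enter (3) only through the lifting function

$$\Phi(z)=\max\{\alpha x-\delta\mid ax\le d^*+z,\ x\in\{0,1\}^m\},\qquad 0\le z\le B.$$

This is a nondecreasing, right-continuous step function with $\Phi(0)=0$. Its *jump points* are the pairs $(\lambda,\Phi(\lambda))$ at its discontinuities. They are integral, and we denote their number by $K$.

In the notation of [18], the jump points are the nondominated pairs $(\Lambda(w),w)$ with $w>0$ and $\Lambda(w)\le B$. As in [18], we take their sorted list as input. Dynamic programming produces it in $O(m\sum_j|\alpha_j|)$ operations, and one sequential lifting then costs $O(n+K)$.

Disjunctive programming [6] turns (3) into a linear program with $O(n(K+1))$ variables, so polynomial solvability for a given $\Phi$ is not at issue. Our contribution is the structure of the solutions and a direct algorithm with a small running time.

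Section 2 characterizes the vertices of $\mathcal L$ and the lifted facets (Theorem 1). Section 3 contains the main result (Theorem 2), which solves (3) in $O(\min\{np\log p,\ p+n^3\log^2p\})$ operations, where $p=n+K+1$. The first bound is at most nearly quadratic in the number of input values. The second depends on the pseudo-polynomial parameter $K$ linearly, as a single sequential lifting does. Section 4 shows that the best order is hard to find (Theorem 3) and that sequential lifting and aggregation can both be arbitrarily weak (Proposition 3). Section 5 optimizes the right-hand side as well (Theorem 4), and Sect. 6 lists open questions.

## 2 The Lifting Polyhedron

The set $\mathcal L$ is a polyhedron, since (2) need only be checked at the vertices of $PS$. With $t=\mathbf 1-y$, we have $\beta\in\mathcal L$ if and only if

$$\beta t\ge\Phi(bt)\qquad\text{for all }t\in[0,1]^n. \tag{4}$$

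Hence $\mathcal L\subseteq\mathbb R^n_+$ and $\mathcal L+\mathbb R^n_+=\mathcal L$. Also $\Phi(B)b\in\mathcal L$, because $\Phi$ vanishes on $[0,1)$. Sequential lifting minimizes the coordinates of $\beta$ lexicographically, so it gives a vertex of $\mathcal L$.

Define

$$\psi_\beta(z)=\min\{\beta t\mid bt=z,\ t\in[0,1]^n\}.$$

Partition $N$ into classes $N^1,\dots,N^r$ of equal ratio $\beta_j/b_j$, in increasing order of the ratio. Put $\zeta_0=0$ and $\zeta_i=\zeta_{i-1}+\sum_{j\in N^i}b_j$.

For $z\in[\zeta_{i-1},\zeta_i]$, the minimizers defining $\psi_\beta(z)$ are the feasible $t$ that equal 1 on the classes before $N^i$ and 0 on the classes after it. So $\psi_\beta$ is convex and piecewise linear, and its slopes are the ratios in increasing order. Condition (4) can be restated as follows.

**Lemma 1.** *$\beta\in\mathcal L$ if and only if $\psi_\beta\ge\Phi$ on $[0,B]$.* □

The correspondence between lifted facets and vertices of a polyhedron of coefficients goes back to Zemel [21]. Here the vertices can be recognized from the contact set

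$$T=\{z\in[0,B]\mid\psi_\beta(z)=\Phi(z)\}.$$

Put $\zeta_{r+1}=B+1$.

**Theorem 1.** *A lifting $\beta$ is a vertex of $\mathcal L$ if and only if*

1. *$T$ meets $(\zeta_{i-1},\zeta_i)$ whenever $|N^i|\ge2$, and*
2. *there are $\xi_1<\dots<\xi_r$ in $T$ with $\zeta_{i-1}<\xi_i<\zeta_{i+1}$ for $i=1,\dots,r$.*

*If $\operatorname{conv}(S^*)$ is full-dimensional and (1) is one of its facets, these conditions hold if and only if (2) is a facet of $PS$.*

*Proof.* Call $t$ *tight* if it satisfies (4) at equality. This means that $bt\in T$ and that $t$ attains $\psi_\beta(bt)$. The lifting $\beta$ is a vertex exactly when no $\eta\ne0$ is orthogonal to all tight vectors.

If condition 1 fails for $N^i$, every tight vector is constant on $N^i$. The difference of two unit vectors indexed by $N^i$ is then such an $\eta$.

Suppose condition 1 holds and $\eta$ is orthogonal to all tight vectors. Let $z\in T\cap(\zeta_{i-1},\zeta_i)$. The minimizer for $z$ that is constant on $N^i$ can be moved in any direction that is supported on $N^i$ and preserves $bt$. Therefore $\eta_j/b_j$ is constant on every class.

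Vectors $\eta$ with this property correspond bijectively to continuous functions $h$ that vanish at 0 and are affine on each $[\zeta_{i-1},\zeta_i]$, the slope there being $\eta_j/b_j$ for $j\in N^i$. For tight $t$ we have $\eta t=h(bt)$. So $\beta$ is a vertex if and only if no nonzero such $h$ vanishes on $T$.

These functions have as a basis the hat functions $h_1,\dots,h_r$, where $h_i$ peaks at $\zeta_i$ and is positive exactly on $(\zeta_{i-1},\zeta_{i+1})$. No nonzero $h$ vanishes on $T$ if and only if the matrix $(h_i(\xi_k))$ is nonsingular for some $\xi_1<\dots<\xi_r$ in $T$. By the Schoenberg–Whitney theorem [7, Chap. XIII], such a matrix is nonsingular if and only if $h_i(\xi_i)\neq0$ for all $i$. This is condition 2.

Under the additional hypothesis, $PS$ is full-dimensional and $\alpha\ne0$. Let $Q$ be the face defined by (2). Its intersection with $\{y=\mathbf 1\}$ has dimension $m-1$, and the vectors $\mathbf 1-y$ with $(x,y)\in Q\cap S$ are exactly the tight vectors. If these span $\mathbb R^n$, then $\dim Q=m+n-1$. Otherwise $Q$ satisfies a second, independent equation $\eta(\mathbf 1-y)=0$ and is not a facet. □

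*Example 1.* We change the continuous coefficients in [18, Example 2] and consider

$$30x_1+25x_2+23x_3+20x_4+18x_5+17x_6+13x_7+12x_8+4y_1+19y_2\le103.$$

As in that example, $d^*=80$, and the seed is the facet with $\alpha=(4,4,3,3,3,2,2,2)$ and $\delta=12$. By [18, Table 2], the jump points are $(5,1)$, $(8,2)$ and $(18,3)$. The two lifting orders give $\beta=(0,19)$ and $\beta=(1,19/4)$.

The vector $\beta=(2/3,19/3)$ is also a lifting. It has $\zeta_1=4$, $\zeta_2=23$ and $5,8\in T$. By Theorem 1,

$$4x_1+4x_2+3x_3+3x_4+3x_5+2x_6+2x_7+2x_8+\tfrac23y_1+\tfrac{19}3y_2\le19 \tag{5}$$

is a facet. It is not a sequential lifting of the seed, and it does not have the ratio property. □

## 3 Optimal Lifting

We now state the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $p=n+K+1$. Given $b$, the sorted jump points of $\Phi$ and a rational $c\ge0$, a vertex of $\mathcal L$ that is optimal for (3) can be computed with*

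$$O\big(\min\{np\log p,\ \ p+n^3\log^2p\}\big)$$

*arithmetic operations and comparisons, on numbers of polynomial size. If (1) is a facet of a full-dimensional $\operatorname{conv}(S^*)$, the resulting inequality (2) is a facet of $PS$.*

Every vertex of $\mathcal L$ is the unique optimum for some $c>0$. The algorithm can therefore produce every facet in Theorem 1, including all the sequentially lifted ones.

The proof occupies the rest of this section. We reduce (3) to a problem in the plane, describe the solutions of its subproblems, and then establish the two bounds.

### 3.1 Reduction to a Convex Majorant

Renumber the variables so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. For $j=0,\dots,n$, let $z_j=b_1+\dots+b_j$ and $\omega_j=\Phi(z_j)$. Define the weights

$$\mu_j=c_j-c_{j+1}\quad(1\le j\le n),\qquad \mu_0=1+\sum_{j=1}^n\mu_jz_j.$$

Let $P$ consist of the jump points and the *grid points* $(z_j,\omega_j)$. It has at most $p$ points, and their abscissae are distinct.

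We identify $g=(g_0,\dots,g_l)$ with the function on $[z_0,z_l]$ that interpolates the points $(z_j,g_j)$ linearly. A function or a line *covers* $(\lambda,w)$ if its value at $\lambda$ is at least $w$, and *touches* it if the value equals $w$. Let $\mathcal G_l$ be the polyhedron of convex $g\in\mathbb R^{l+1}$ that cover all points of $P$ with abscissa at most $z_l$. We call $l$ the *level*.

Order $\mathbb R^{l+1}$ by comparing

$$\Big(\sum_{j=0}^l\mu_jg_j,\ g_l,\ g_{l-1},\ \dots,\ g_0\Big)$$

lexicographically, and denote this order by $\prec$. We use three of its properties.

- Decreasing some coordinates gives a smaller vector.
- Moving part of the way toward a smaller vector gives a smaller vector.
- Vectors that agree beyond coordinate $i$ compare as their truncations to $0,\dots,i$ do.

All coordinates are bounded below on $\mathcal G_l$, so $\mathcal G_l$ has a least element. We call it $g^l$.

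**Lemma 2.** *The vector $\beta$ with $\beta_j=g^n_j-g^n_{j-1}$ is a vertex of $\mathcal L$ and is optimal for (3).*

*Proof.* We have $g^n_0\ge0$. Suppose $g^n_0>0$, and add the function $g_0^n\,(z-1)$ to $g^n$. The result lies in $\mathcal G_n$, because all positive abscissae of $P$ are at least 1. It has a smaller weighted sum, by the choice of $\mu_0$. Hence $g^n_0=0$, and convexity gives $g^n=\psi_\beta$.

Let $\lambda<\lambda'$ be consecutive abscissae of $P$. On $[\lambda,\lambda']$ the function $g^n$ is affine and is at least $\Phi(\lambda)$ at both ends, while $\Phi=\Phi(\lambda)$ on $[\lambda,\lambda')$. Thus $g^n\ge\Phi$, and $\beta\in\mathcal L$ by Lemma 1.

For $\beta'\in\mathcal L$, put $G_j(\beta')=\beta'_1+\dots+\beta'_j$ and $g'_j=\psi_{\beta'}(z_j)$. The interpolant of a convex function is convex and lies above that function, so $g'\in\mathcal G_n$. The definition of $\psi_{\beta'}$ gives $g'\le G(\beta')$. Therefore

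$$G(\beta)=g^n\preceq g'\preceq G(\beta').$$

Since $c\beta'=\sum_j\mu_jG_j(\beta')$, the lifting $\beta$ is optimal. It is the unique lexicographic minimizer of a sequence of linear functions on $\mathcal L$, so it is a vertex. □

Cheapest convex majorants also arise as duals of Bayesian persuasion problems; see Dworczak and Martini [9]. Geometric dynamic programming for convex fitting, with a different objective, is used by Durfee, Gao, Rao and Wild [8].

It remains to compute $g^n$. From now on we use only that $\mu\ge0$ and that $P$ has distinct abscissae which include $z_0,\dots,z_n$.

### 3.2 Structure of the Subproblems

For $v\ge\omega_l$, let $g^{l,v}$ be the least element of $\{g\in\mathcal G_l\mid g_l=v\}$. This set is nonempty, since it contains every line through $(z_l,v)$ of sufficiently negative slope. Put

$$F_l(v)=\sum_{j<l}\mu_jg_j^{l,v},\qquad u_l=g^l_l.$$

Then $u_l$ is the smallest minimizer of $F_l(v)+\mu_lv$. Moreover $g^l=g^{l,u_l}$ and $u_0=\omega_0$.

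We say that $g$ *bends* at $z_i$ if its slope strictly increases there. For $l\ge1$, the *last piece* of $g\in\mathcal G_l$ is the largest interval $[z_j,z_l]$ on which $g$ is affine. The *last line* of $g$ is the line that agrees with $g$ on that interval. Let $\Theta_l(v)$ be the slope of the last line of $g^{l,v}$.

**Lemma 3.** *The function $F_l$ is convex. The map $v\mapsto g^{l,v}$ is continuous and piecewise affine, with finitely many pieces.*

*Proof.* The value of a linear program is a convex, continuous, piecewise affine function of a right-hand side. This applies to $F_l$. On a closed interval where $F_l$ is affine, the optimal solutions for all $v$ in the interval form a polyhedron. The same fact then applies to the minimum of $g_{l-1}$ over this polyhedron subject to $g_l=v$. Continue with $g_{l-2},\dots,g_0$. □

The next lemma recovers a whole solution from the functions $\Theta_i$.

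**Lemma 4.** *Let $g=g^{l,v}$, and let $\theta_i$ be its slope on $[z_{i-1},z_i]$. Let $1\le i<l$. If $g$ bends at $z_i$, then $(g_0,\dots,g_i)=g^{i,g_i}$ and $g_i\ge u_i$. In all cases,*

$$\theta_i=\begin{cases}\theta_{i+1}&\text{if }g_i<u_i,\\ \min\{\theta_{i+1},\Theta_i(g_i)\}&\text{if }g_i\ge u_i.\end{cases} \tag{6}$$

*Proof.* Suppose $g$ bends at $z_i$, and let $h\in\mathcal G_i$ satisfy $h_i\ge g_i$. Move $(g_0,\dots,g_i)$ slightly toward $h$ and keep the other coordinates. The bend at $z_i$ persists. On $[z_i,z_{i+1}]$ the graph is not lowered and its slope does not increase. So the new vector lies in $\mathcal G_l$, and minimality of $g$ gives $(g_0,\dots,g_i)\preceq h$. The choice $h=g^{i,g_i}$ proves the first claim. If $u_i>g_i$, the choice $h=g^i$ gives a contradiction.

It follows that $g$ does not bend at $z_i$ when $g_i<u_i$ or $\Theta_i(g_i)\ge\theta_{i+1}$. If $\Theta_i(g_i)<\theta_{i+1}$, then replacing $(g_0,\dots,g_i)$ by $g^{i,g_i}$ is feasible. By minimality the two coincide, so $\theta_i=\Theta_i(g_i)$. □

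We will not list the pieces of $F_l$. The key fact is that $\Theta_l$ is described by a single convex hull.

Let $L_l$ be the line of least slope through $(z_{l-1},u_{l-1})$ that

- covers the points of $P$ with abscissa in $(z_{l-1},z_l)$, and
- has slope at least $\Theta_{l-1}(u_{l-1})$, if $l\ge2$.

Let $\tau_l$ be its value at $z_l$. If $l=1$ and no abscissa lies in $(z_0,z_1)$, put $\tau_1=-\infty$. By construction,

$$(g^{l-1},v)\in\mathcal G_l\iff v\ge\max\{\tau_l,\omega_l\}. \tag{7}$$

We call level $l$ *active* if $\tau_l>\omega_l$. Level 0 is not active.

**Lemma 5.** *Let $l\ge1$.*

1. *If $v\ge\max\{\tau_l,\omega_l\}$, then $g^{l,v}=(g^{l-1},v)$. On this range $F_l$ is constant and $\Theta_l(v)=(v-u_{l-1})/b_l$.*
2. *If $l$ is active, then $L_l$ contains a point of $P$ with abscissa less than $z_l$. Let $\pi_l$ be the rightmost such point. Let $H_l$ consist of $\pi_l$ and the points of $P$ to its right with abscissa less than $z_l$. Then*

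$$\Theta_l(v)=\min_{(\lambda,w)\in H_l}\frac{v-w}{z_l-\lambda}\qquad\text{for }\omega_l\le v\le\tau_l. \tag{8}$$

*Proof.* Part 1 follows from (7) and the minimality of $g^{l-1}$. We prove part 2 in three steps. Write $\ell_v$ for the last line of $g^{l,v}$.

*Step 1. If $\omega_l\le v<\tau_l$, then $g=g^{l,v}$ touches a point whose abscissa is interior to its last piece $[z_j,z_l]$.*

Suppose it does not. If $j\le l-2$, subtract from $g$ a small multiple of the hat function with support $[z_j,z_l]$ and peak at $z_{l-1}$. Convexity is preserved, because $j=0$ or $g$ bends at $z_j$. All points remain covered. This contradicts minimality.

If $j=l-1$, move $(g_0,\dots,g_{l-1})$ slightly toward $g^{l-1}$. This is feasible, because no point with abscissa in $(z_{l-1},z_l)$ is touched, and either $l=1$ or $g$ bends at $z_{l-1}$. Minimality forces $g=(g^{l-1},v)$, contrary to (7).

*Step 2. Let $\omega_l<v_1\le\tau_l$. There is a point $q\in P$ on $\ell_{v_1}$, with abscissa $\lambda<z_l$, such that $\ell_v$ passes through $q$ for all $v$ slightly below $v_1$. All points with abscissa in $(\lambda,z_l)$ lie strictly below $\ell_{v_1}$.*

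By Lemma 3, $g^{l,v}$ is affine in $v$ on some open interval $(v_2,v_1)$. On this interval each constraint of $\mathcal G_l$ is tight throughout or slack throughout. So the last piece does not change, and by Step 1 one fixed point $q$ interior to it is touched throughout. By continuity, $q$ lies on $\ell_{v_1}$.

For $v\in(v_2,v_1)$, the line $\ell_v$ is strictly below $\ell_{v_1}$ to the right of $q$. It covers all points with abscissa in $(\lambda,z_l)$, since they belong to the last piece. This proves Step 2. In particular, $q$ is the rightmost point of $P$ on $\ell_{v_1}$ with abscissa less than $z_l$.

*Step 3. Formula (8) holds.*

We have $\ell_{\tau_l}=L_l$. Step 2 with $v_1=\tau_l$ shows that $\pi_l$ exists and that (8) holds at $\tau_l$. By continuity there is a least $v_1\ge\omega_l$ such that (8) holds on $[v_1,\tau_l]$.

Suppose $v_1>\omega_l$. The line $\ell_{v_1}$ contains a point of $H_l$, so the point $q$ of Step 2 belongs to $H_l$. Among the terms that attain the minimum in (8) at $v_1$, the term of $q$ has the smallest denominator. Hence it attains the minimum slightly below $v_1$. By Step 2 it also equals $\Theta_l(v)$ there. This contradicts the choice of $v_1$. □

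Thus, as $v$ decreases from $\tau_l$, the last line rolls to the right along the upper convex hull of $H_l$.

The *marks* of an active level are $\tau_l$, $\omega_l$, and the values between them at which the minimum in (8) is attained more than once. Strictly between two consecutive marks, the minimum is attained by a single hull vertex, which we call the *pivot*. A level that is not active has the single mark $\omega_l$.

By Lemma 5, $u_l\le\tau_l$ at an active level, and $u_l=\omega_l$ at any other level. Formula (6) needs $\Theta_l$ only on $[u_l,\infty)$. Let $k_l$ be the number of pivots used for $v\in(u_l,\tau_l)$, with $k_l=0$ if $l$ is not active.

**Lemma 6.** *We have $\sum_lk_l\le p+n$. Suppose $u_l$ is supplied once the hull at level $l$ has been built. Then the lines $L_l$, the successive upper hulls of the sets $H_l$, and the restrictions of all $\Theta_l$ to $[u_l,\infty)$ can be computed in $O(p)$ operations in total.*

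*Proof.* For $l\ge1$, let $\rho_l$ be the rightmost point of $P$ that lies on the last line of $g^l$ and has abscissa at most $z_l$. If $u_l=\omega_l$, it is the grid point at $z_l$. Otherwise $l$ is active and $\rho_l$ is a vertex of the upper hull of $H_l$. At an active level, the $k_l$ pivots lie between $\pi_l$ and $\rho_l$, inclusive.

Let $l$ be active. If $L_l$ touches a point with abscissa in $(z_{l-1},z_l)$, then $\pi_l$ has its abscissa there. Otherwise $l\ge2$, the line $L_l$ is the last line of $g^{l-1}$, and $\pi_l=\rho_{l-1}$. So the points $\rho_l$ move weakly to the right as $l$ grows, and the ranges from $\pi_l$ to $\rho_l$ overlap only at their ends. This gives the bound on $\sum_lk_l$.

We find $L_l$ and $\pi_l$ by inspecting the points with abscissa in $(z_{l-1},z_l)$. If $\pi_l$ has abscissa at least $z_{l-1}$, we build the hull of $H_l$ from scratch by Graham's scan [11]. Otherwise $\pi_l=\rho_{l-1}$ is a vertex of the previous hull. We then delete the vertices to its left and continue Graham's scan with the points whose abscissae lie in $[z_{l-1},z_l)$.

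Each point is inserted and deleted at most once. Walking along the hull from $\pi_l$ finds $\rho_l$ and copies the $k_l$ pivots in $O(k_l+1)$ operations. □

### 3.3 An Algorithm with Linear Dependence on $K$

Suppose the levels below $l$ have been processed and, if $l$ is active, the hull of $H_l$ is available. Given $v\ge\omega_l$, we compute $\theta_l=\Theta_l(v)$ from Lemma 5. We then alternate between $g_{i-1}=g_i-b_i\theta_i$ and (6). This *backward pass* yields $g^{l,v}$ and $F_l(v)$.

Each $\Theta_i$ is evaluated by binary search. By Lemma 6 and the concavity of the logarithm, a pass costs

$$O\Big(\log p+\sum_{i<l}\log(2+k_i)\Big)=O(E),\qquad E=n\log(2+p/n).$$

Note that $E=O(p)$ and $E=O(n\log p)$.

Running the pass at $v\pm\varepsilon$, with $\varepsilon$ a symbolic positive infinitesimal, gives the one-sided derivatives $F_l'(v\pm)$ at the same cost. Put $F_l'(\omega_l-)=-\infty$. Then

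$$v<u_l\iff F_l'(v+)<-\mu_l,\qquad v>u_l\iff F_l'(v-)\ge-\mu_l.$$

Numbers below $\omega_l$ are smaller than $u_l$. So any number can be compared with the unknown $u_l$ in $O(E)$ operations. We call this a *test*.

Table 1 gives the algorithm. Only the search for $u_l$ remains to be specified.

**Table 1.** Algorithm for optimal lifting

```
u_0 = ω_0
For l = 1 : n
    compute L_l and τ_l
    If τ_l ≤ ω_l
        u_l = ω_l
    Else
        update the upper hull of H_l
        find u_l by Proposition 1 or Proposition 2
    End If
    store Θ_l on [u_l, ∞)
End For
compute g by a backward pass at level n with v = u_n
Return β_j = g_j − g_{j−1} for j = 1, ..., n
```

Our first search is Megiddo's parametric method [17].

**Proposition 1.** *The vector $g^n$ can be computed in $O(p+n^3\log^2p)$ operations.*

*Proof.* At an active level $l$, first test $\omega_l$. If $u_l>\omega_l$, simulate the backward pass at the unknown value $v=u_l$, keeping all quantities as affine functions of $v$. Each comparison asks for the sign of such a function at $u_l$. If the function is not constant, we obtain the sign by testing its root. We stop when a test reports equality.

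Some test must report equality. Otherwise all comparisons have the same outcomes in a neighborhood of $u_l$, so $F_l$ is affine there. Then $F_l(v)+\mu_lv$ is constant near its minimizer $u_l$, and $u_l$ is not the smallest minimizer.

A level therefore costs $O(E^2)$. By Lemma 6, the total is $O(p+nE^2)$. □

### 3.4 A Nearly Quadratic Algorithm

We now reduce the number of tests in the search to $O(\log n)$ per level. For $q=(\lambda,w)\in P$ and $z_h<\lambda$, put

$$\sigma_q(h)=\min\Big\{\frac{w-w'}{\lambda-\lambda'}\ \Big|\ (\lambda',w')\in P,\ z_h\le\lambda'<\lambda\Big\}.$$

This sequence is nondecreasing in $h$.

The next lemma distinguishes two cases. If the last piece touches a second point, its slope is one of the numbers $\sigma_q(h)$. If it touches only one point, a balance condition on the weights determines its left end. The distinction is the counterpart of pooling and bi-pooling in persuasion [1,13].

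**Lemma 7.** *Let $i$ be an active level and let $\kappa>0$. Suppose $v$ minimizes $F_i(v)+\kappa v$ and lies strictly between two consecutive marks, with pivot $q=(\lambda,w)$. Suppose that none of the numbers*

$$D_h=\sum_{k=h}^{i-1}\mu_k(\lambda-z_k)+\kappa(\lambda-z_i),\qquad h=0,\dots,i,$$

*is zero. If some $D_h$ is positive, let $j$ be the largest such index and put $\kappa'=D_j/(\lambda-z_j)$. Then $z_j<\lambda$ and $0<\kappa'<\mu_j$. Moreover, at least one of the following holds.*

1. *$v=w+\sigma_q(h)(z_i-\lambda)$ for some $h$ with $z_h<\lambda$.*
2. *The index $j$ exists, and for some minimizer $v'$ of $F_j(v')+\kappa'v'$,*

$$v=w+(w-v')\frac{z_i-\lambda}{\lambda-z_j}. \tag{9}$$

*Proof.* If $z_h\ge\lambda$, then $D_h<0$. If $z_h<\lambda$, then $D_h-D_{h+1}=\mu_h(\lambda-z_h)\ge0$. So the positive $D_h$ form an initial segment of the sequence. If $j$ exists, then $z_j<\lambda$, and $D_j>0>D_{j+1}$ gives $0<\kappa'<\mu_j$.

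The vector $g=g^{i,v}$ minimizes $C(g)=\sum_{k<i}\mu_kg_k+\kappa g_i$ over $\mathcal G_i$. Let $[z_h,z_i]$ be its last piece. The pivot $q$ is the only point of $H_i$ on the last line, and $v>\omega_i$. So no point to the right of $q$ is touched. Step 1 in the proof of Lemma 5 now gives $z_h<\lambda$.

The last line covers all points with abscissa in $[z_h,\lambda)$. If it touches one of them, its slope is $\sigma_q(h)$ and alternative 1 holds.

Otherwise $q$ is the only touched point with abscissa in $[z_h,z_i]$. Also, $h=0$ or $g$ bends at $z_h$. For small $\eta>0$, consider two perturbations of $g$.

- Add $\eta(\lambda-z_k)$ to $g_k$ for all $k\ge h$. This turns the last piece about $q$. If $h\geq1$, it also raises the graph and its slope on $[z_{h-1},z_h]$.
- Add $\eta(z_k-\lambda)$ to $g_k$ for all $k>h$. This turns the last piece the other way about $q$, and then raises its left end back to $g_h$.

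Both preserve convexity and keep all points covered. They change $C$ by $\eta D_h$ and $-\eta D_{h+1}$, respectively. Hence $D_h>0>D_{h+1}$, and so $h=j$.

For $v'$ near $g_j$, join $g^{j,v'}$ to the line through $(z_j,v')$ and $q$. This is well defined because $g_j>\omega_j$. For $v'=g_j$ the result is $g$, by Lemma 4 if $j\ge1$ and trivially if $j=0$. By Lemma 3, the result lies in $\mathcal G_i$ for all nearby $v'$.

Its cost is $F_j(v')+\kappa'v'$ plus a constant. So $g_j$ is a local minimizer of this convex function, and hence a global one. Equation (9) with $v'=g_j$ says that $(z_j,g_j)$, $q$ and $(z_i,v)$ are collinear. Thus alternative 2 holds. □

We do not know in advance which alternative holds. We therefore follow alternative 2 as far as possible and record, at each step, the values allowed by alternative 1.

**Proposition 2.** *The vector $g^n$ can be computed in $O(np\log p)$ operations.*

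*Proof. Stored data.* We first compute all numbers $\sigma_q(h)$. For each interval $[z_h,z_{h+1})$, run Graham's scan on its points. When $q$ is inserted, the scan finds the upper tangent from $q$ to the earlier points of its own interval, if there are any. The upper tangents from $q$ to the hulls of the intervals further left are found by binary search. Running minima of these slopes give $\sigma_q(\cdot)$. The total cost is $O(np\log p)$.

At each active level $l$, we test the marks in decreasing order until we reach one that is at most $u_l$. We store these marks together with the one-sided derivatives of $F_l$ at them. There are $k_l+1$ of them. By Lemma 6, this costs $O(pE)=O(np\log p)$ over all levels.

*Candidates for $u_l$.* Let $l$ be active. Start with $i_0=l$, $\kappa_0=\mu_l+\varepsilon$ and the identity map $A_0$. Comparisons are made for all sufficiently small $\varepsilon>0$.

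Each $\kappa_s$ below is a positive, nonconstant affine function of $\varepsilon$. Since $F_{i_s}$ has finitely many slopes, $F_{i_s}(v)+\kappa_sv$ has a unique minimizer $v_s$. For the same reason $v_0=u_l$. The numbers $D_h$ are also nonconstant affine functions of $\varepsilon$, so none of them vanishes.

For $s\ge1$ we will have $\kappa_s<\mu_{i_s}$, and therefore $v_s\ge u_{i_s}$. By Lemma 5, $v_s$ is at most the largest mark of level $i_s$. If that level is not active, $v_s$ is its only mark. Otherwise a binary search in the stored derivatives either identifies $v_s$ with a mark or places it strictly between two consecutive marks. Step $s$ then proceeds as follows.

- If $v_s$ is a mark, record $A_s(v_s)$ and stop.
- Otherwise let $q=(\lambda,w)$ be the pivot, and record the list
 $$A_s\big(w+\sigma_q(h)(z_{i_s}-\lambda)\big),\qquad z_h<\lambda.$$
 Compute $D_{i_s},D_{i_s-1},\dots$ until one is positive, and stop if none is. Otherwise take $i_{s+1}=j$ and $\kappa_{s+1}=\kappa'$ from Lemma 7. Let $A_{s+1}(v')$ be $A_s$ applied to the right-hand side of (9).

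The coefficient of $\kappa_s$ in $\kappa_{s+1}$ is $(\lambda-z_{i_s})/(\lambda-z_j)\ne0$, and $0<\kappa_{s+1}<\mu_{i_{s+1}}$ by Lemma 7. So the stated properties of $\kappa_s$ are maintained.

The levels $i_s$ strictly decrease, so there are $O(n)$ steps, and together they cost $O(n\log p)$. The lists are not written out. Each is monotone, and any entry can be obtained in constant time.

The value $u_l$ is recorded. To see this, take the last step $s$ with $u_l=A_s(v_s)$, which exists because $s=0$ qualifies. If $v_s$ is a mark, we are done. Otherwise alternative 2 of Lemma 7 would give $u_l=A_{s+1}(v_{s+1})$. So alternative 1 holds, and $u_l$ belongs to the list of step $s$.

*Selection.* We have $O(n)$ monotone lists with $O(n^2)$ entries in total. We search them by weighted medians, as in [12]. Take the median of each remaining list, give it the length of that list as its weight, and test the weighted median of these values. Either it equals $u_l$, or we can discard at least half of every list whose median is equal to it or lies on its far side from $u_l$. This removes at least a quarter of all remaining entries.

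After $O(\log n)$ rounds, each of cost $O(n+E)=O(p)$, we have found $u_l$. Summing over the levels gives $O(np\log p)$. □

*Proof of Theorem 2.* Sorting $c$ and forming $P$ take $O(n\log n+p)$ operations. Lemma 2 and Propositions 1 and 2 give the optimal vertex and the operation count. Theorem 1 gives the statement about facets.

It remains to bound the size of the numbers. Each $g^l$ is a vertex of $\mathcal G_l$ and so has polynomial size. The same therefore holds for $u_l$, $\tau_l$, the marks and the coefficients of $\Theta_l$. A tested value is a mark, or a value or root of a composition of $O(n)$ affine maps whose coefficients come from these numbers and the input. It is never computed from an earlier tested value. The weights $\kappa_s$ and the numbers in a backward pass also arise from $O(n)$ such affine maps. Hence all numbers have polynomial size. □

*Example 1 (continued).* Let $c=(1,1/10)$, so that $\mu_1=9/10$ and $\mu_2=1/10$. Level 1 is not active, and $u_1=0$. At level 2 we have $\tau_2=19$ and $\pi_2=(5,1)$, and the marks are $19$, $7$, $7/2$ and $3$. Since

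$$F_2'(7-)=-\tfrac6{25}<-\mu_2\le-\tfrac1{20}=F_2'(7+),$$

we get $u_2=7$. The backward pass gives $g=(0,2/3,7)$, which is the facet (5). Its cost is $1.3$, while the two sequential liftings cost $1.9$ and $1.475$. □

## 4 Comparison with Sequential Lifting and Aggregation

One might hope to replace Theorem 2 by a good rule for ordering the variables. We show that the best order is hard to find and can be far from optimal. Consider

$$2\lambda x_1+2\lambda x_2+by\le3\lambda+B,\qquad 0<\lambda<B, \tag{10}$$

with the minimal cover inequality $x_1+x_2\le1$ as the seed. The seed is a facet of $\operatorname{conv}(S^*)$, and the only jump point is $(\lambda,1)$.

For a given order, let $J$ be its longest initial segment with $\zeta=\sum_{j\in J}b_j<\lambda$. By [18, Theorem 7], sequential lifting gives

$$\beta_j=0\quad(j\in J),\qquad\beta_j=\frac{b_j}{\lambda-\zeta}\quad(j\notin J). \tag{11}$$

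**Theorem 3.** *For sets of the form (10), it is NP-complete to decide whether a given point of the linear relaxation violates some sequential lifting of $x_1+x_2\le1$.*

*Proof.* By (11), an order is a certificate. We reduce from Subset Sum, with positive integers $b_1,\dots,b_{n-1}$ of sum $U$ and an integer target $V$, where $0<V<U$. Put $b_n=U$ and $\lambda=U+V$, so that $B=2U$.

For every order, the variable that follows $J$ has a coefficient between $\lambda-\zeta$ and $U$. Hence $\zeta\ge V$. If $\zeta=V$, then $n\notin J$ and $J$ solves the Subset Sum instance. Conversely, an order that starts with a solution followed by $n$ has $\zeta=V$.

Take $\bar x=(3/4,3/4)$ and $\bar y_j=1-\gamma$ for all $j$, where

$$\gamma=\frac{\lambda-V-1}{2(B-V-1)}\in(0,\tfrac12).$$

This point satisfies (10). It violates the lifting (11) if and only if $\gamma(B-\zeta)/(\lambda-\zeta)<1/2$. The left-hand side is strictly increasing in $\zeta$ and equals $1/2$ at $\zeta=V+1$. So a violated sequential lifting exists if and only if some order has $\zeta=V$. □

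**Proposition 3.** *For every integer $R\ge2$ there are instances of (3) with $n=2$ and positive optimal value of the following two kinds.*

1. *The seed is a facet-defining cover inequality, and every sequential lifting costs more than $R/2$ times the optimum.*
2. *The seed is valid and tight, and every lifting that is sequential or has the ratio property costs more than $R/4$ times the optimum.*

*Proof.* For part 1, take (10) with $b=(R,R)$, $\lambda=R+1$ and $c=(1,1)$. By (11), both orders cost $R$. The lifting $\beta_1=\beta_2=R/(R+1)$ costs less than 2.

For part 2, take $a=(R^2+1,2R^2,2R^2)$, $b=(R^2,R^2)$, $d=4R^2$ and $c=(1,1/R)$. The seed is $x_1+Rx_2+Rx_3\le R$, and the jump points are $(R^2+1,1)$ and $(2R^2,R)$. By Lemma 1, $\beta=(R,R^2)/(R+1)$ is a lifting. Its cost is less than 2.

Both sequential liftings have a zero coefficient. A lifting with the ratio property has a zero coefficient or two equal ones. If one coefficient is zero, the other is at least $R^2$, and the cost is at least $R$. If the two are equal, each is at least $R/2$, and the cost exceeds $R/2$.

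In both parts $c>0$ and $0\notin\mathcal L$, so the optimal value is positive. □

## 5 Lifting with a Free Right-Hand Side

So far all continuous variables were lifted from 1. One may also fix some of them at 0 or at fractional values, or keep some of them in the seed. For given coefficients of the 0-1 variables, the same algorithm optimizes over all these choices at once.

We drop Assumptions 1 and 2. For $\alpha\in\mathbb Z^m$ and $0\le z\le B$, put

$$\phi(z)=\max\{\alpha x\mid ax\le d-B+z,\ x\in\{0,1\}^m\},$$

with $\phi(z)=-\infty$ for $z<B-d$. Let $K$ be the number of jump points of $\phi$, and let $p=n+K+1$.

**Theorem 4.** *Let $\bar y\in[0,1]^n$ be rational with $b\bar y\le d$. Given the sorted jump points of $\phi$, one can find an inequality $\alpha x+\beta y\le\delta'$ that minimizes $\delta'-\beta\bar y$ among all valid inequalities for $PS$ with this $\alpha$, within the bounds of Theorem 2.*

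*Proof.* Put $c=\mathbf 1-\bar y$ and $\gamma=\delta'-\sum_j\beta_j$. The inequality is valid if and only if $\gamma+\psi_\beta\ge\phi$, and the objective is $\gamma+c\beta$.

Define $z_j$ and $\mu_1,\dots,\mu_n$ as in Sect. 3.1, but take $\mu_0=1-c_1\ge0$. With $G_j=\gamma+\beta_1+\dots+\beta_j$, the objective equals $\sum_{j=0}^n\mu_jG_j$. The last two paragraphs of the proof of Lemma 2 now reduce the problem to minimizing $\sum_j\mu_jg_j$ over the convex $g$ that cover the jump points and the finite grid points of $\phi$. If $d\ge B$, all grid points are finite and Propositions 1 and 2 apply.

Suppose $d<B$. The linear program is bounded because $(0,\bar y)\in S$. Its feasible set contains no line, since the direction of such a line would be an affine function vanishing at both $B-d$ and $B$. So it has an optimal vertex.

After clearing denominators, the constraints have integer coefficients of absolute value at most $B$, and right-hand sides between 0 and $B\phi(B)$. By Cramer's rule, the coordinates of every vertex are bounded in absolute value by

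$$\Omega=(n+1)!\,B^{n+1}(\phi(B)+1).$$

Adding the points $(z_j,-\Omega)$ for $z_j<B-d$ therefore does not change the optimal value. Every $z_j$ now carries a point, and Propositions 1 and 2 apply. □

## 6 Concluding Remarks and Further Research

Once the lifting function is known, the best of all liftings of the continuous variables can be found in nearly quadratic time, although finding the best sequential lifting is NP-hard. The computation of $\Phi$ remains pseudo-polynomial, as in [18]. It is polynomial for seeds with polynomially bounded coefficients, such as cover inequalities.

Our bounds are larger in $n$ than the $O(n+K)$ cost of one sequential lifting. We do not know whether (3) can be solved exactly in a number of operations that is nearly linear in $n+K$. We have also not tested the cuts computationally. It would be useful to know how often facets such as (5), which are neither sequential liftings nor obtained by aggregation, improve the bounds in branch-and-cut.
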